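# Test Rewards and the Cost of Exploring an Unstable System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for reinforcement learning in Lipschitz Markov decision processes usually require $\gamma L<1$, where $\gamma$ is the discount factor and $L$ is the Lipschitz constant of the dynamics. We determine the minimax rates, up to logarithms, when $\gamma L>1$. Following Pfrommer, Simchowitz and Jadbabaie, we measure instability by the Hölder exponent $\alpha=\log(1/\gamma)/\log L$ of the values of test rewards. With state dimension $m$ and state-input dimension $d$, the minimax regret of online learning is $T^{(d+1)/(d+2)}+T^{1-\alpha/d}$. The costs of noise and instability therefore add, and moderate instability is free. Learning to control the system under all Lipschitz rewards at once takes $\varepsilon^{-\max\{d+2,\;d/\alpha+\min(d,m/\alpha)\}}$ samples, so here the costs multiply.

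## I. Introduction

Nonparametric reinforcement learning (RL) rests on the premise that nearby states behave alike. Its standard model is the Lipschitz Markov decision process (MDP), in which the law of the next state is $L$-Lipschitz in the current state and input. Algorithms for this model use a different property, namely that the *value function* is Lipschitz. The first property guarantees the second only when $\gamma L<1$ [2], [3], and recent analyses still rely on this or a stronger contraction condition [4]–[6]. For $\gamma$ near one, it excludes all but very weakly unstable systems.

Without contraction, values are only Hölder continuous [7]–[9]. Existing algorithms then need a much finer discretization, and they average out the noise separately in each cell. Lower bounds exponential in the horizon show that instability has some cost [12]. To our knowledge, the minimax rates have remained open.

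> *How much harder is it to explore a system whose trajectories separate faster than its rewards are discounted?*

Our starting point is the work of Pfrommer, Simchowitz and Jadbabaie [1], who treat rewards as test functions. They show that incremental stability is equivalent to Hölder continuity of values, uniformly over a sufficiently rich reward class. They do not study learning rates, but both directions of their equivalence have statistical counterparts. Uniform regularity limits what a learner must resolve, which leads to upper bounds. An adversarial reward exposes the separation of trajectories, which leads to lower bounds.

We obtain the following exponents.

| Task | From earlier methods | Minimax |
|---|---|---|
| Online regret $T^{1-1/p}$ | $p=d/\alpha+2$ | $p=\max\{d+2,\ d/\alpha\}$ |
| Reward-free samples $\varepsilon^{-p}$ | $p=(d+\max\{m,2\})/\alpha$ | $p=\max\{d+2,\ d/\alpha+\min(d,m/\alpha)\}$ |

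## II. Learning Preliminaries

**Dynamics and values.** The state space is $\mathcal X=[0,1]^m$. The input space is $\mathcal U=[0,1]^{d-m}$ if $d>m$, and $\mathcal U=\{0,1\}$ if $d=m$. We write $z=(x,u)\in\mathcal Z=\mathcal X\times\mathcal U$ and use the maximum norm throughout.

**Definition 1 (Lipschitz MDP).** A transition kernel $P$ is $L$-Lipschitz if $W_1(P(z),P(z'))\le L\|z-z'\|$ for all $z,z'$. The class $\mathcal R_{\rm Lip}$ consists of all $1$-Lipschitz rewards $r:\mathcal Z\to[0,1]$.

Fix $\gamma\in(0,1)$. Let $V_r$ and $Q_r=r+\gamma PV_r$ be the optimal values for $r$, and put $\mathrm{gap}_r(x,u)=V_r(x)-Q_r(x,u)$.

**Proposition 1 (cf. [7]–[9]).** Suppose that $P$ is $L$-Lipschitz and $\gamma L>1$. For every $r\in\mathcal R_{\rm Lip}$,
$$|Q_r(z)-Q_r(z')|\le C\|z-z'\|^\alpha,\qquad \alpha=\frac{\log(1/\gamma)}{\log L},\quad C=\frac{\gamma L}{\gamma L-1}+\frac1{1-\gamma}.$$

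*Proof.* See Appendix A.

**Online learning.** At step $t$ the learner sees $x_t$ and plays $u_t$. With probability $\gamma$ the episode continues at $x_{t+1}\sim P(z_t)$. Otherwise an adversary starts a new episode at an arbitrary state $x_{t+1}$. When there is a single reward $r$, the learner also observes $R_t\in[0,1]$ with conditional mean $r(z_t)$. Its regret is
$$\mathrm{Reg}(T)=\sum_{t\le T}\mathrm{gap}_r(z_t).$$
By the performance difference lemma [20], the expected sum of gaps in an episode is that episode's expected loss of return. A single unbroken trajectory is also covered, since the learner can insert fictitious episode endings.

Q-learning on metric spaces has regret $\tilde O(T^{(d+1)/(d+2)})$ when values are Lipschitz [10], [11]. Applying it with the metric $\|\cdot\|^\alpha$ gives $\tilde O(T^{1-1/(d/\alpha+2)})$. No argument that uses only Hölder continuity of values can do better, because this is the rate for Hölder contextual bandits [13].

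> **Question 1:** *What is the minimax regret in a Lipschitz MDP with $\gamma L>1$?*

**Reward-free learning.** In reward-free learning [14], [15], the data are collected before the reward is known. We use the version with a simulator, which returns a sample of $P(z)$ for any queried $z$. The learner outputs a map from rewards to policies. With probability at least $2/3$, the policy assigned to every $r\in\mathcal R_{\rm Lip}$ must be $\varepsilon$-optimal from every state. The usual route is to learn $P$ in $W_1$ to accuracy $\varepsilon^{1/\alpha}$, which gives the earlier exponent in the table.

> **Question 2:** *How many samples are needed to control an unstable system under every test reward?*

## III. The Test-Function Perspective on Exploration

In [1, Corollary 1], Hölder exponent $\alpha$ at discount $\gamma$ corresponds to trajectories separating at a rate of at most $\gamma^{-t/\alpha}$. We take the regularity side of this correspondence as our hypothesis and also record the size of the test class.

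**Definition 2 (Regular Test Class).** Let $C\ge1$, $\alpha\in(0,1]$ and $\beta\ge0$. A class $\mathcal R\subset\mathcal R_{\rm Lip}$ is $(C,\alpha,\beta)$-regular for $P$ if

- (a) $|Q_r(x,u)-Q_r(x',u)|\le C\|x-x'\|^\alpha$ for all $r\in\mathcal R$ and all $x,x',u$;
- (b) $\mathcal R$ has uniform $\varepsilon$-nets of log-cardinality $O(\varepsilon^{-\beta})$.

**Example 1.** A single reward has $\beta=0$. Lipschitz rewards of the state alone have $\beta=m$, and $\mathcal R_{\rm Lip}$ has $\beta=d$ [21].

**Remark 1.** Condition (a) reflects the actual growth rate of perturbations. Suppose that trajectories driven by the same noise and the same adapted inputs satisfy $\mathbb E\|x_t-x_t'\|\le K\ell^t\|x_0-x_0'\|$, where $\gamma\ell>1$. Their values differ by at most $\sum_t\gamma^t\min\{1,K\ell^t\|x_0-x'_0\|\}$. Hence (a) holds with $\alpha=\log(1/\gamma)/\log\ell$, even when $L$ is much larger than $\ell$.

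> **Perspective:** *The rough part of a test value comes from the distant future, so it has small amplitude and small variance. Each scale should be estimated at its own resolution.*

**Splitting a test value.** An $\alpha$-Hölder function is a sum of pieces with amplitude $a$ and Lipschitz constant about $a^{1-1/\alpha}$, for geometrically decreasing $a$. Since $P$ is Lipschitz, the expectation of such a piece varies by at most $\varepsilon$ over cells of side about $\varepsilon a^{1/\alpha-1}$. Estimating it for all test rewards takes about $(a/\varepsilon)^2a^{-\beta}$ samples per cell. The piece therefore costs
$$(a/\varepsilon)^{d+2}\,a^{-d/\alpha-\beta}\tag{1}$$
samples. This is largest at $a=1$ or at $a=\varepsilon$.

This accounting is that of multilevel Monte Carlo [16]. Using coarse value estimates as control variates is due to [17] with a simulator and [18] online. We also use known states [19] and reward-independent error bounds [15].

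The difficulty is to realize (1) without a simulator. The pieces are unknown, and they are learned at different times in different places. Moreover, a signed sum of local averages is not a monotone Bellman operator, and losing a constant factor per backup would change the exponent. Our algorithm freezes each scale locally once it is accurate and bootstraps only the finest unfrozen scale. The other errors are charged to coarser scales, at which far fewer steps are spent.

## IV. Minimax Rates

The notation $\tilde O$ hides powers of $\log(T/\varepsilon\zeta)$, where $\zeta$ is the failure probability. These powers and all constants may depend on $d,\gamma,L$ and the parameters of Definition 2, which the learner knows.

**Theorem 1 (Exploration Under Test Rewards).** Let $P$ be $L$-Lipschitz with $L\ge1$, let $\mathcal R$ be $(C,\alpha,\beta)$-regular, and set
$$p=\max\{d+2,\ d/\alpha+\beta\}.$$
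There is an online learner, which observes no rewards, with the following guarantee. With probability $1-\zeta$, at all but $\tilde O(\varepsilon^{-p})$ of the first $T$ steps it *certifies* $x_t$. That is, for every $r\in\mathcal R$ it names an input $u$ with $\mathrm{gap}_r(x_t,u)\le\varepsilon$. The inputs played at certified steps may be arbitrary.

*Proof.* See Appendix B.

**One reward.** An optimistic version of the same learner answers Question 1.

**Theorem 2 (Minimax Regret).** Let $\gamma L>1$ and $\alpha=\log(1/\gamma)/\log L$. Over $L$-Lipschitz kernels and rewards in $\mathcal R_{\rm Lip}$, the minimax expected regret is
$$\tilde\Theta\big(T^{(d+1)/(d+2)}+T^{1-\alpha/d}\big).$$
The upper bound also holds with high probability. The lower bound loses no logarithms and holds even when the reward is known.

*Proof.* See Appendix C.

**Corollary 1.** For any $\gamma\in(0,1)$ and $L>0$, the following are equivalent:

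1. $\gamma L^{d/(d+2)}\le1$.
2. Regret $\tilde O(T^{(d+1)/(d+2)})$ is achievable over all $L$-Lipschitz MDPs.

The case $\gamma L\le1$ follows by enlarging $L$. As an example, take $d=2$ and $L=\gamma^{-2}$. Values are then only $\frac12$-Hölder, and earlier methods give regret $T^{5/6}$. The true rate is $T^{3/4}$, as for a contracting system.

**All rewards.** The answer to Question 2 has a different form.

**Theorem 3 (Reward-Free Sample Complexity).** Let $\gamma L>1$ and $\alpha=\log(1/\gamma)/\log L$. The minimax number of simulator queries for reward-free learning of an $L$-Lipschitz kernel is
$$\tilde\Theta\big(\varepsilon^{-\max\{d+2,\ d/\alpha+\min(d,\,m/\alpha)\}}\big).$$

*Proof.* See Appendix D.

**Corollary 2.** With two inputs and $m\ge2$, the reward-free exponent is $m/\alpha+m$. It is smaller than the exponent $2m/\alpha$ obtained by learning the kernel, but it grows as soon as $\gamma L$ exceeds one.

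**Remark 2.** The multiplication in Theorem 3 comes from control. A Lipschitz reward barely distinguishes two states at distance $\varepsilon^{1/\alpha}$. It can, however, penalize an input that is worth playing at only one of them. Test rewards can thus set many fine-scale value differences independently.

**Remark 3.** The same construction shows that the exponent in Theorem 1 is optimal for every $0<\beta\le\min(d,m/\alpha)$. See the end of Appendix D.

## V. Conclusion

Measuring instability through test rewards gives the minimax rates of online and reward-free learning in Lipschitz MDPs without contraction. For one reward, the statistical threshold is $\gamma L^{d/(d+2)}=1$. For all rewards and $m\ge2$, any excess of $\gamma L$ over one has a cost. We have not optimized the logarithms or the dependence on $1-\gamma$. Adaptation to an unknown $\alpha$ remains open, as does reward-free learning when accuracy is required only on average over an initial distribution.

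## Appendix

### A. Proof of Proposition 1

Let $Q^{(k)}$ be the $k$-th iterate of value iteration started from zero. By induction, it is $\sum_{t<k}(\gamma L)^t$-Lipschitz and satisfies $0\le Q_r-Q^{(k)}\le\gamma^k/(1-\gamma)$. For $s=\|z-z'\|\in(0,1]$, it follows that
$$|Q_r(z)-Q_r(z')|\le \frac{s(\gamma L)^k}{\gamma L-1}+\frac{\gamma^k}{1-\gamma}.$$
Take $k=\lceil\log_L(1/s)\rceil$. Then $\gamma^k\le s^\alpha$ and $s(\gamma L)^k\le\gamma Ls^\alpha$. ∎

### B. Proof of Theorem 1

We analyze the reward-free and optimistic learners together.

**Parameters.** Set
$$\kappa=\frac{1-\gamma}8,\qquad \Lambda=2+\log T,\qquad \lambda=\frac{\kappa^2}{8\Lambda^2},\qquad \varepsilon_j=\frac{\lambda^j}{1-\gamma},\qquad b_j=3\varepsilon_{j-1}.$$
Let $J\ge1$ be the least index with $\varepsilon_J\le\varepsilon/4$.

Let $\mathcal R_j\subset\mathcal R$ be a $(1-\gamma)\varepsilon_j$-net as in Definition 2. Given $r=r_j\in\mathcal R_j$, recursively let $r_{i-1}$ be a fixed nearest point to $r_i$ in $\mathcal R_{i-1}$. Then $\|V_{r_i}-V_{r_{i-1}}\|_\infty\le\varepsilon_{i-1}$. For $1\le i\le j\le J$, put
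$$\delta_i=\Big\lceil\Big(\frac C{\kappa\varepsilon_i}\Big)^{1/\alpha}\Big\rceil^{-1},\qquad h_{ij}=\Big(\frac\kappa J\Big)^{1/\alpha}\frac{\delta_i\,\varepsilon_j}{4mL\,\varepsilon_{i-1}},$$
$$\iota_i=\log\frac{3JT^2|\mathcal R_i|}\zeta,\qquad n_j=\Big\lceil\frac{9\iota_jb_j^2}{\kappa^2\varepsilon_j^2}\Big\rceil.$$
Let $\mathcal P_{ij}$ partition $\mathcal Z$ into $O(h_{ij}^{-d})$ cells of diameter at most $h_{ij}$. Both $J$ and $1/\lambda$ are polylogarithmic, so, as in (1),
$$\iota_i\,|\mathcal P_{ij}|\,b_i^2/\varepsilon_j^2=\tilde O\big((\varepsilon_i/\varepsilon_j)^{d+2}\varepsilon_i^{-d/\alpha-\beta}\big)=\tilde O(\varepsilon_j^{-p}).\tag2$$

**Tables and levels.** For each $1\le j\le J$, partition $\mathcal X$ into *$j$-cubes* of side $\delta_j$. All cubes start *unsettled*. The corners of a settled $j$-cube hold one value for each $r\in\mathcal R_j$, and stored values never change. On a settled cube, $U_j(\cdot;r)$ is their multilinear interpolant. We abbreviate $U_i=U_i(\cdot;r_i)$ and set $U_0=0$.

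The *level* of a state is the least $j$ for which its $j$-cube is unsettled, or $J+1$ if there is none. The level $j_t$ of step $t$ is the level of $x_t$ on arrival.

**Estimates.** A step $s$ of level $j\le J$ produces a target $Y_{s,i}$ and an error label $E_{s,i}$ for each $i\le j$. Both are zero if the episode ends at $s$. Otherwise they are as follows.

| Case | $Y_{s,i}$ | $E_{s,i}$ |
|---|---|---|
| $j_{s+1}\le\min(i,j-1)$ | $0$ | $b_i$ |
| $i<j$ and $j_{s+1}>i$ | $(U_i-U_{i-1})(x_{s+1})$ | $0$ |
| $i=j$ and $j_{s+1}=j$ | $\hat v_{s+1}(r)-U_{j-1}(x_{s+1})$ | $w_{s+1}$ |
| $i=j$ and $j_{s+1}>j$ | $(U_j-U_{j-1})(x_{s+1})$ | $\varepsilon_j$ |

The quantities $\hat v$ and $w$ are defined below.

At a step $t$ of level $j\le J$, define index sets $I_i(z)$ as follows. List the earlier level-$j$ steps $s$ for which $z_s$ lies in the $\mathcal P_{ij}$-cell of $z$, and discard the latest one. The remaining steps satisfy $s+1<t$, so their targets are available.

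- For $i<j$, the set $I_i(z)$ is the whole remaining list.
- The set $I_j(z)$ consists of its last $n_j$ entries, and is empty if there are fewer.

With empty averages equal to zero, put
$$\hat Q_t(z;r)=\operatorname*{avg}_{s\in I_1(z)}R_s+\sum_{i\le j}\operatorname*{avg}_{s\in I_i(z)}Y_{s,i},$$
$$W_t(z)=2\kappa\varepsilon_j+\sum_{i\le j}\Big[\operatorname*{avg}_{s\in I_i(z)}E_{s,i}+B_i(|I_i(z)|)\Big].$$
Here $B_i(\nu)=3b_i\min\{1,\sqrt{\iota_i/\nu}\}$ and $B_i(0)=3b_i$. The reward-free learner uses $R_s=r(z_s)$. Note that $W_t$ is the same for all $r\in\mathcal R_j$.

**Inputs.** At a step of level $j\le J$, the two learners act as follows.

- The *reward-free* learner plays a maximizer $u_t$ of $W_t(x_t,\cdot)$. It sets $\hat v_t(r)=\max_u\hat Q_t(x_t,u;r)$ and recommends for $r$ an input attaining this maximum.
- The *optimistic* learner has $\mathcal R=\{r\}$. It plays and recommends a maximizer $u_t$ of $(\hat Q_t+W_t)(x_t,\cdot)$, and sets $\hat v_t(r)=\hat Q_t(z_t;r)$.

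Both set $w_t=W_t(z_t)$. If $w_t\le(1-2\kappa)\varepsilon_j$, the $j$-cube of $x_t$ is settled before the transition is observed. Its empty corners receive the values $\hat v_t(r)$, and the recommendations are stored with it.

States of level $J+1$ are certified, using the recommendations stored with their $J$-cube. The optimistic learner plays that recommendation.

Under either rule, the inequality $|\hat Q_t-Q_r|\le W_t$ implies
$$|\hat v_t(r)-V_r(x_t)|\le w_t,\qquad \mathrm{gap}_r(x_t,\text{recommended input})\le2w_t.\tag3$$
For the reward-free rule, this holds because $w_t$ is the largest width at $x_t$. For the optimistic rule, it follows from $\hat v_t-w_t\le Q_r(z_t)\le V_r(x_t)\le\hat v_t+w_t$.

**Lemma 1 (Validity).** With probability $1-\zeta$, the following hold at every step $t\le T$ of level $j\le J$.

1. $|\hat Q_t(z;r)-Q_r(z)|\le W_t(z)$ for all $z$ and all $r\in\mathcal R_j$.
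2. The episode continued in at most a fraction $\gamma+\kappa$ of the steps in $I_j(z_t)$.

*Proof.* **Concentration.** For a step $s$ of level $j$ and for $i\le j$, define functions $f^\pm_{s,i}$ from the tables as they stand just before the transition.

- On states of level at most $\min(i,j-1)$, set $f^\pm_{s,i}=\pm b_i$.
- On other states, both functions equal $U_i-U_{i-1}$ if $i<j$, and $V_r-U_{j-1}$ if $i=j$, clipped to $[-b_i,b_i]$.

These functions are predictable and depend on $r$ only through $r_i$. Let $F^\pm_{s,i}=f^\pm_{s,i}(x_{s+1})$ if the episode continues, and $F^\pm_{s,i}=0$ otherwise. Then
$$F^\pm_{s,i}-\gamma Pf^\pm_{s,i}(z_s)+\mathbf 1\{i=1\}\,(R_s-r(z_s))\tag4$$
is a martingale difference whose conditional range has length at most $3b_i$.

Every nonempty $I_i(z)$ is a run of consecutive level-$j$ visits to one cell. Such a run is determined by $i$, its first step and its length $\nu$. By the Azuma–Hoeffding inequality, the average of (4) over a run exceeds $B_i(\nu)$ in absolute value with probability at most $2e^{-2\iota_i}\le e^{-\iota_i}$. Similarly, a run of length $n_j$ violates claim 2 with probability at most $e^{-2n_j\kappa^2}\le e^{-\iota_j}$. A union bound over runs, signs and $r_i\in\mathcal R_i$ costs at most $\zeta$. On the remaining event, we prove claim 1 by induction on $t$.

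**Completing the tables.** For the analysis only, give every corner $y$ of an $i$-cube that is still empty at time $t$ the value $V_{r_i}(y)$. Call the resulting interpolant $U_i^\circ$, and set $U_0^\circ=0$.

We have $C\delta_i^\alpha\le\kappa\varepsilon_i$. By (3) at earlier steps, every corner value is within $(1-\kappa)\varepsilon_i$ of $V_{r_i}$. Hence $\|U_i^\circ-V_{r_i}\|_\infty\le\varepsilon_i$. Adjacent corner values differ by at most $2\varepsilon_i$, so $U_i^\circ$ is $2m\varepsilon_i/\delta_i$-Lipschitz.

Put $G_i=U_i^\circ-U_{i-1}^\circ$ for $i<j$, and $G_j=V_r-U_{j-1}^\circ$. Then
$$Q_r=r+\sum_{i\le j}\gamma PG_i,\qquad \|G_i\|_\infty\le b_i.$$
Stored values never change, so $f^-_{s,i}\le G_i\le f^+_{s,i}$ for every earlier level-$j$ step $s$.

**Bias within cells.** The functions $G_i$ for $i<j$, and $U^\circ_{j-1}$ for $i=j$, are $4m\varepsilon_{i-1}/\delta_i$-Lipschitz. Their images under $P$ therefore vary by at most $\kappa\varepsilon_j/J$ on a cell of $\mathcal P_{ij}$.

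By Jensen's inequality, $PV_r$ varies by at most $C(Lh_{jj})^\alpha\le\kappa\varepsilon_j/2$ on a cell of $\mathcal P_{jj}$. The reward varies by at most $h_{1j}\le\kappa\varepsilon_j/2$ on a cell of $\mathcal P_{1j}$. Replacing $z$ by the sampled points $z_s$ in all terms thus costs at most $2\kappa\varepsilon_j$. These bounds hold pathwise, so $G_i$ need not be predictable.

**Combining the bounds.** After this replacement, bound $G_i$ above by $f^+_{s,i}$ and apply the concentration of (4). Every row of the table satisfies
$$Y_{s,i}-E_{s,i}\le F^-_{s,i}\le F^+_{s,i}\le Y_{s,i}+E_{s,i}.$$
The third row uses (3) at step $s+1<t$, and the fourth uses $\|U_j^\circ-V_r\|_\infty\le\varepsilon_j$. A term with an empty index set has size at most $B_i(0)$, including the reward when $i=1$. Hence $Q_r\le\hat Q_t+W_t$. Using $f^-_{s,i}$ gives the other inequality. ∎

**Lemma 2 (Counting).** Let $N_j$ be the number of level-$j$ steps up to time $T$. On the event of Lemma 1, for all $j\le J$,
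$$N_j=\tilde O(\varepsilon_j^{-p}),\qquad \sum_{t:\,j_t=j}w_t=\tilde O(\varepsilon_j^{1-p}).$$

*Proof.* Index vectors by the level-$j$ steps, and let $e_t=(w_t-(1-4\kappa)\varepsilon_j)_+$. It suffices to bound
$$X_j=\varepsilon_jN_j+\|e\|_1.$$
Each step either settles a new $j$-cube or has $e_t>2\kappa\varepsilon_j$. Therefore
$$X_j\le\varepsilon_j\delta_j^{-m}+\|e\|_1/\kappa.\tag5$$

**The bootstrapped scale.** Set $M_{t,s+1}=1/n_j$ if $s\in I_j(z_t)$, the episode continued at $s$, and $j_{s+1}=j$. All other entries of $M$ are zero. Let $D_t$ be the sum of the following parts of $w_t$:

- all terms with $i<j$;
- the contribution of the first row of the table when $i=j$;
- $B_j(0)$, if $I_j(z_t)$ is empty.

We have $w_{s+1}\le\varepsilon_j+e_{s+1}$ and $B_j(n_j)\le\kappa\varepsilon_j$. Claim 2 of Lemma 1 then gives
$$w_t\le(\gamma+4\kappa)\varepsilon_j+D_t+(Me)_t.$$
Since $\gamma+4\kappa=1-4\kappa$, it follows that $e\le D+Me$.

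The matrix $M$ is nonnegative and strictly lower triangular. Its row sums are at most $1-7\kappa$. Its column sums are at most $1$, because each step belongs to at most $n_j$ of the windows $I_j(z_t)$. Thus
$$\|e\|_1\le\sum_{k\ge0}\|M^kD\|_1\le\|D\|_1\sum_{k\ge0}\min\{1,T(1-7\kappa)^k\}\le\frac{\Lambda}{7\kappa}\|D\|_1.\tag6$$

**The coarser scales.** Write $N_{\le i}=N_1+\dots+N_i$. For $i<j$, at most $N_{\le i}$ of the labels $E_{s,i}$ in use are nonzero. Each has total weight at most $1+\log T$ in the running averages. The first-row labels with $i=j$ contribute at most $b_jN_{\le j-1}$.

At the $k$-th visit to a cell, the bonus for $i<j$ is at most $3b_i\sqrt{3\iota_i/k}$. The window for $i=j$ is empty for at most $n_j+1$ visits to each cell. Summing and applying Cauchy–Schwarz over cells,
$$\|D\|_1\le\Lambda\sum_{i<j}b_iN_{\le i}+11\sum_{i<j}b_i\sqrt{\iota_i|\mathcal P_{ij}|N_j}+3b_j(n_j+1)|\mathcal P_{jj}|.$$

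Insert this into (5) and (6). By (2) and the AM–GM inequality, the square-root terms contribute at most $\varepsilon_jN_j/2+\tilde O(\varepsilon_j^{1-p})$ to $X_j$. The last term and $\varepsilon_j\delta_j^{-m}$ contribute $\tilde O(\varepsilon_j^{1-p})$. After absorbing $\varepsilon_jN_j/2\le X_j/2$, we obtain
$$X_j\le A\varepsilon_j^{1-p}+\frac{\Lambda^2}{\kappa^2}\sum_{i<j}\varepsilon_{i-1}N_{\le i}\tag7$$
for some $A=\tilde O(1)$ independent of $j$.

We show by induction that $X_j\le2A\varepsilon_j^{1-p}$. If this holds below $j$, then $N_{\le i}\le4A\varepsilon_i^{-p}$ for $i<j$. Since $p\ge3$,
$$\sum_{i<j}\varepsilon_{i-1}N_{\le i}\le8A\lambda^{p-2}\varepsilon_j^{1-p}\le8A\lambda\,\varepsilon_j^{1-p}.$$
By the choice of $\lambda$, the second term of (7) is at most $A\varepsilon_j^{1-p}$. ∎

**Conclusion of the proof.** By Lemma 2, only $\tilde O(\varepsilon^{-p})$ steps have level at most $J$. By (3) and Hölder continuity, a recommendation stored with a $J$-cube has gap at most $2(1-2\kappa)\varepsilon_J+2\kappa\varepsilon_J\le2\varepsilon_J$ throughout that cube. For a general $r\in\mathcal R$, use its nearest point in $\mathcal R_J$. This adds at most $2\varepsilon_J$ to the gap, for a total of at most $\varepsilon$. No part of the argument depends on the inputs played at level $J+1$. ∎

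### C. Proof of Theorem 2

**Upper bound.** By Proposition 1, the class $\{r\}$ is $(C,\alpha,0)$-regular. The optimistic learner accesses $r$ only through the observations $R_s$. By (3) and Lemma 2,
$$\mathrm{Reg}(T)\le2\sum_{t:\,j_t\le J}w_t+\varepsilon T=\tilde O(\varepsilon^{1-p})+\varepsilon T,\qquad p=\max\{d+2,d/\alpha\}.$$
Take $\varepsilon=T^{-1/p}$. For the bound in expectation, take $\zeta=1/T$.

**A family of systems.** Let $\theta=1/(80L)$, let $\mathbf e$ be the first basis vector, and write $\langle y\rangle$ for the point mass at $y$. The base reward is $r_*(z)=\min\{x^1,\theta\}$. We define the dynamics on slabs determined by the first coordinate $x^1$.

*Amplifier, $x^1\le1/40$.* The next state is $\psi(x^1)\mathbf e$, where $\psi(s)=L\,(\min\{s,2\theta-s\})_+$. This slab is invariant. Put $v(s)=V_{r_*}(s\mathbf e)$, so that $v(0)=0$. For $0<s\le\theta$ and $k=\lfloor\log_L(\theta/s)\rfloor$, the $k$-th iterate of $s$ lies in $(\theta/L,\theta]$. Together with Proposition 1, this gives
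$$(\theta/L)(s/\theta)^\alpha\le v(s)\le Cs^\alpha.\tag8$$

*Gate, $1/40\le x^1\le1/4$.* For now, the next state is $0$.

*Start, $x^1\ge1/2$.* Fix a small dyadic $\delta$. Tile the states by $S$ cubes of side $\delta$, and the inputs by $K\ge2$ cubes of side $\delta$. When $d=m$, use the two singletons for the inputs. This gives $SK\asymp\delta^{-d}$ product cells.

Fix $N$ pairs of states $y_k^\pm$ of norm at most $1/8$, with $\|y_k^+-y_k^-\|=\rho\ge\delta$. For $z$ in a cell $c$, let $q(z)=\mathrm{dist}(z,\partial c)/\rho$, where only the state coordinates are used if $d=m$. The maximum of $q$ is $\Delta=\delta/(2\rho)$, attained at the center. Given $\omega^c_k\in\{-1,0,1\}$, set
$$P(z)=\frac1N\sum_{k=1}^N\Big[\big(\tfrac12+q(z)\omega_k^c\big)\langle y_k^+\rangle+\big(\tfrac12-q(z)\omega_k^c\big)\langle y_k^-\rangle\Big].\tag9$$
This kernel is $1$-Lipschitz in each cell. On cell boundaries it equals a measure $\mu$ that does not depend on $\omega$.

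On $1/4\le x^1\le1/2$, interpolate linearly in $x^1$ from $\langle0\rangle$ to $\mu$. This piece is $\frac12$-Lipschitz. The pieces agree on common boundaries, so $P$ is $L$-Lipschitz. When $d=m$, the constraint between distinct inputs is automatic. No transition enters the start slab.

**Lower bound.** Take $N=1$, $y^+=\rho\mathbf e$ and $y^-=0$, with $2\delta\le\rho\le\theta$. Then $\Delta\le1/4$. For each state cube, independently choose one of its $K$ cells uniformly at random. Set $\omega=1$ in this hidden cell and $\omega=0$ in the others.

Start the episodes cyclically at the centers of the state cubes. A first input outside the hidden cell then has gap $\gamma\Delta v(\rho)$.

We use the comparison argument of [22]. Condition on the times at which episodes end. Fix an episode, and compare with the system in which its starting cube has no hidden cell. That cube has been visited at most $T/S$ times before. Each visit to the hidden cell contributes at most $-\frac12\log(1-4\Delta^2)\le3\Delta^2$ to the KL divergence.

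Apply Pinsker's inequality and average over the hidden cell. The learner plays that cell with probability at most
$$\frac1K+\sqrt{\frac{3\Delta^2T}{2SK}}.\tag{10}$$
This is at most $3/4$ when $T\le SK/(24\Delta^2)$. At least $(1-\gamma)T$ episodes start in expectation, so the expected regret is then $\Omega(T\Delta v(\rho))$.

Choosing $\rho=\theta$ and $\delta\asymp T^{-1/(d+2)}$ gives $\Omega(T^{(d+1)/(d+2)})$. Choosing $\rho=2\delta$ and $\delta\asymp T^{-1/d}$ gives $\Omega(T^{1-\alpha/d})$, by (8). ∎

### D. Proof of Theorem 3

A policy whose gap is at most $\varepsilon$ everywhere is $\varepsilon/(1-\gamma)$-optimal. Conversely, a policy's loss at a state is at least its expected gap there. It therefore suffices to work with gaps.

**Upper bound with exponent $\max\{d+2,\,d/\alpha+d\}$.** Simulate the learner of Theorem 1 with $\beta=d$. Start each episode at a state of level at most $J$, as long as one exists. With high probability, $T$ steps contain at least $(1-\gamma)T/2$ episode starts. For a suitable $T=\tilde O(\varepsilon^{-p})$, this exceeds the bound on the number of uncertified steps. Every state is therefore certified by the end.

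**Upper bound with exponent $\max\{d+2,\,(d+m)/\alpha\}$.** Use the grids and partitions of Appendix B with $\lambda=1/2$. Let $\mathcal H$ be the class of $(C,\alpha)$-Hölder functions $\mathcal X\to[0,\varepsilon_0]$. For $V\in\mathcal H$, let $V_i$ be its multilinear interpolant at mesh $\delta_i$, and set $V_0=0$.

As in Lemma 1, the function $G_i=V_i-V_{i-1}$ is bounded by $b_i$, and $PG_i$ varies by at most $\varepsilon_J/J$ on each cell of $\mathcal P_{iJ}$. It lies in a fixed linear space of dimension $O(\delta_i^{-m})$. The possible $G_i$ thus have a uniform $(\varepsilon_J/J)$-net of log-cardinality $\tilde O(\delta_i^{-m})$.

Query one point of each cell of $\mathcal P_{iJ}$ a total of $\tilde O(\delta_i^{-m}b_i^2/\varepsilon_J^2)$ times. Sum the empirical means of the $G_i$ to obtain $\hat PV$. By Hoeffding's inequality and a union bound, with high probability
$$\|\hat PV-PV\|_\infty=O(\varepsilon)\quad\text{for all }V\in\mathcal H.$$
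The number of queries is given by (2) with $\beta=m/\alpha$.

Let $\Pi f$ be the function $x\mapsto\inf_y\{f(y)+C\|x-y\|^\alpha\}$, clipped to $[0,\varepsilon_0]$. The map $\Pi$ takes values in $\mathcal H$, fixes $V_r$, and is nonexpansive in the uniform norm. Given $r$, iterate
$$V\leftarrow\Pi\max_u\,(r+\gamma\hat PV).$$
Each iteration contracts the distance to $V_r$ by a factor $\gamma$ and adds $O(\varepsilon)$. After $O(\log(1/\varepsilon))$ iterations, $\varepsilon$-maximizers of $r+\gamma\hat PV$ have gap $O(\varepsilon)$. The better of the two algorithms attains the stated rate.

**Lower bound $\varepsilon^{-(d+2)}$.** Use the system of Appendix C with $N=1$, $\rho=\theta$, and a single hidden cell among all $SK$ cells. Say that the learner *selects* a cell if its policy for $r_*$ plays that cell with probability above $1/2$ at the center of the cell's state cube. At most one cell per state cube is selected.

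Compare with the system that has no hidden cell. After $n$ queries, the hidden cell is selected with probability at most (10), with $n$ in place of $T$. This is below $2/3$ when $n<SK/(54\Delta^2)$. Failing to select it costs at least $\gamma\Delta v(\theta)/2\asymp\delta$. Taking $\delta\asymp\varepsilon$ proves the bound.

**Lower bound $\varepsilon^{-d/\alpha-\min(d,m/\alpha)}$.** Put $\eta=\gamma v(\delta)/2\asymp\delta^\alpha$. Since $\alpha<1$, we have $\delta\le\eta$ for small $\delta$. All $o(1)$ terms below refer to $\delta\to0$.

*Sites.* Choose points $\bar z_k=(y_k,\bar u_k)$, for $k\le N$, such that

- the states $y_k\in[1/20,1/10]^m$ are $2\delta$-separated;
- the points $\bar z_k$ are $4\eta$-separated;
- $\|\bar u_k\|\ge1/2$.

To do so, take $\Omega(\eta^{-m})$ state cubes of side $4\eta$ at mutual distance at least $4\eta$. Each contains $\Omega((\eta/\delta)^m)$ suitably separated states, and there are $\Omega(\eta^{-(d-m)})$ suitably separated inputs. Within each cube, pair distinct states with distinct inputs. This gives
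$$N\asymp\min\{\delta^{-m},\eta^{-d}\}.$$

*Dynamics.* In the gate slab, let the next state be
$$\max_k\,(\delta-\|z-\bar z_k\|)_+\,\mathbf e.$$
This map is $1$-Lipschitz and vanishes where the slab meets its neighbors. In (9), take $y_k^+=y_k$, $y_k^-=y_k+\delta\mathbf e$ and $\rho=\delta$, so that $\Delta=1/2$. Draw all $\omega_k^c\in\{\pm1\}$ independently and uniformly.

*Test rewards.* For $\sigma\in\{\pm1\}^N$, define
$$r_\sigma(z)=r_*(z)-\sum_k\frac{1-\sigma_k}2\min\big\{\eta,\ (2\eta-\|z-\bar z_k\|)_+\big\}.$$
For small $\delta$, the penalties are nonzero on disjoint subsets of the gate slab, where $r_*=\theta\ge\eta$. Hence $r_\sigma\in\mathcal R_{\rm Lip}$.

At $y_k^-$, every input leads to $0$, and the input $u=0$ is not penalized. Thus $V_{r_\sigma}(y_k^-)=\theta$.

At $y_k^+$, the inputs at distance less than $\delta$ from $\bar u_k$ lead to nonzero states of the amplifier. They all pay the penalty $\eta(1-\sigma_k)/2$. The best of them has a discounted continuation value $g\in[2\eta,O(\eta)]$, which does not depend on $k$. It is therefore optimal to pay the penalty, and
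$$V_{r_\sigma}(y_k^+)-V_{r_\sigma}(y_k^-)=g-\eta(1-\sigma_k)/2.$$
On a start cell $c$, it follows that
$$Q_{r_\sigma}(z)=\text{const}+\frac{\gamma\eta}2\,q(z)\,A_c,\qquad A_c=\frac1N\sum_k\omega_k^c\Big(\sigma_k+\frac{2g}\eta-1\Big),\tag{11}$$
where the constant does not depend on $z$ or $c$.

*An adversarial test.* Strengthen the simulator so that a query in cell $c$ reveals the sampled index $k$ and the bit $\omega_k^c$. Queries outside the start slab reveal nothing about $\omega$. After at most $SKN/2$ queries, some cell has at least $N/2$ unrevealed bits. Let $c$ be the first such cell. Given the transcript and the learner's randomness, all unrevealed bits are independent and uniform.

Draw a uniform sign $\tau$. Set $\sigma_k=\tau\omega_k^c$ at the unrevealed indices of $c$, and draw the other $\sigma_k$ uniformly. Then $\sigma$ is uniform, and it is independent of the collection consisting of the transcript, $\tau$ and the bits of all other cells. In particular, the policy returned for $r_\sigma$ is independent of $\tau$.

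The number $N$ grows polynomially in $1/\delta$. By Hoeffding's inequality and a union bound over cells, with probability $1-o(1)$,
$$\tau A_c\ge\tfrac12-o(1),\qquad \max_{c'\ne c}|A_{c'}|=o(1).$$

Let $x$ be the center of the state cube of $c$. Let $\hat q$ be the mean of $q(x,u)\mathbf 1\{(x,u)\in c\}$ under the returned policy.

- If $\hat q\le1/4$ and $\tau=1$, compare the policy with the central input of $c$, where $q=1/2$.
- If $\hat q>1/4$ and $\tau=-1$, compare it with any input in another cell.

In both cases, (11) gives an expected gap of at least $\frac{\gamma\eta}2(\frac18-o(1))>\gamma\eta/20$. Since $\hat q$ is independent of $\tau$, one of the two cases occurs with probability $1/2$.

The learner therefore fails at accuracy $\gamma\eta/20$ with probability $1/2-o(1)>1/3$ on average over $\omega$, and hence for some fixed $\omega$. Taking $\delta\asymp\varepsilon^{1/\alpha}$ shows that it needs more than
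$$SKN/2\asymp\varepsilon^{-d/\alpha-\min(d,\,m/\alpha)}$$
queries. ∎

**Proof of Remark 3.** Keep only $N\asymp\eta^{-\beta}$ sites. Let $\mathcal R$ consist of $r_*$ and all the rewards $r_\sigma$, over all small dyadic $\delta$. Those with $\eta\le\varepsilon$ are within $\varepsilon$ of $r_*$, and the others have log-cardinality $O(\varepsilon^{-\beta})$. By Proposition 1, the class is $(C,\alpha,\beta)$-regular. The two lower bounds above give the exponent $\max\{d+2,d/\alpha+\beta\}$ for this class. The simulation argument at the start of this appendix transfers that bound to Theorem 1. ∎
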